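# Local Projection Inference Is Robust to Long Memory and Over-Differencing, Given Enough Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montiel Olea and Plagborg-Møller (2021) proved that the lag-augmented local projection t-statistic is uniformly asymptotically normal over a class of finite-order vector autoregressions. This paper extends their theorem, for the same estimator and standard error, to fractional VARMA processes. Autoregressive and moving average roots may lie on the unit circle or approach it, at any frequency and with multiplicity. With $T$ observations and $p\le T^\eta$ lags, where $\eta<1$ is arbitrary, normality holds uniformly over this class and over horizons up to $\bar h$ provided that $p/\sqrt{T\bar h}\to\infty$. This condition cannot be weakened, even for a single time series. Robustness therefore requires more than $\sqrt T$ lags, and we show that so many lags have no first-order cost. Growing lag lengths require stronger moment conditions than the original theorem. For bounded lag lengths, that theorem is recovered without its high-level assumption on the regressors.

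*Keywords:* impulse response, local projection, long memory, many lags, moving average unit root, uniform inference.

## 1. Introduction

A local projection (LP) estimates an impulse response by regressing a future outcome on current and lagged data (Jordà, 2005). Montiel Olea and Plagborg-Møller (2021, henceforth MOPM) showed that the resulting heteroskedasticity-robust confidence interval can be used without knowing how persistent the data is. Their theorem concerns a finite-order vector autoregression (VAR) in which each series has at most one root near the unit circle, and that root is real.

Many persistent processes have a different form. Fractional integration produces responses that decay hyperbolically. Differencing a stationary series creates a moving average unit root. A trend with a slowly changing growth rate has a moving average root that nearly cancels an autoregressive one. Finite autoregressions approximate all of these processes slowly, so it is unclear whether controlling for lags can deliver valid inference.

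This paper shows that it can, and determines how many lags are needed. Our parameter space contains all VARMA processes of bounded order whose lag polynomials are nonsingular inside the unit circle. It also contains their fractionally integrated versions, combined with short-memory dynamics of infinite order. Suppose the regression includes $p\le T^\eta$ lags, for some $\eta<1$. Then the usual t-statistic is asymptotically standard normal, uniformly over this space and over horizons $h\le\bar h$, if

$$p/\sqrt{T\bar h}\to\infty. \tag{1}$$

Thus all horizons up to any power of $T$ below one can be covered by a lag length that does not depend on the process. Conversely, uniform normality fails along every diverging sequence $p\le T^\eta$ that violates (1), already in the univariate case. If the ratio in (1) tends to zero, so does the worst-case coverage probability.

Sufficiency follows from a more general theorem, whose conditions depend on how well the given process can be forecast from $p$ lags. That theorem contains both parts of MOPM's Proposition 1. For bounded $p$ it uses only their assumptions on the innovations. For growing $p$ it also requires summable cumulants of every order.

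**Related Literature.** The closest result is Xu (2026), who extends MOPM's uniform theory to autoregressions of unknown and possibly infinite order. Montiel Olea, Plagborg-Møller, Qian, and Wolf (2024) show that the LP bias from omitted lags is a product of two approximation errors, an idea that we use. Guo, Wang, and Xu (2026) combine local misspecification with MOPM's unit roots. Section 3 compares these papers with ours.

Within finite-order models, Dufour and Wang (2024) allow integration of order two, and Holberg and Ditlevsen (2023) treat cointegration. Velez (2025) verifies MOPM's high-level assumption for the AR(1) model with i.i.d. shocks. For long-memory data, Poskitt (2007) studies autoregressive approximations, and Baillie and Kapetanios (2013) use them for impulse response inference. We know of no earlier LP coverage result that is uniform over fractional integration and moving average unit roots.

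The classical theory of long autoregressions assumes $p^3/T\to0$ (Berk, 1974; Lewis and Reinsel, 1985). For general weakly exogenous regressors, Mikusheva and Sølvsten (2025) show that least squares can have a first-order bias once the number of regressors is of order $\sqrt T$. Our proof passes this scale by using the fact that the controls are consecutive lags.

**Outline.** Section 2 explains the results informally, and Section 3 relates them to existing guarantees. Section 4 contains the formal statements. Section 5 lists open problems. All proofs are in Appendices A and B.

## 2. Overview of the Results

This section gives intuition only. The proofs do not rely on it.

**Model.** Consider the scalar process

$$(1-\rho L)^d y_t=(1-\theta L)u_t,\qquad \rho,\theta\in[-1,1],\quad d\in[0,2].$$

MOPM's AR(1) example has $d=1$ and $\theta=0$. The response $\beta_h$ is estimated by the coefficient on $y_t$ in a regression of $y_{t+h}$ on $y_t,\dots,y_{t-p}$.

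**The Cost of Omitted Lags.** Take $y_t=u_t-u_{t-1}$ and $h=1$, so that $y_{t+1}-\beta_1y_t=u_{t+1}-u_{t-1}$. The regressor and the error both contain $u_{t-1}$. The controls leave a fraction $1/(p+1)$ of its variance unexplained. The bias is therefore of order $1/p$, which is negligible relative to the standard error only if $p\gg\sqrt T$.

We show that the order $1/p$ is the worst that can occur in our parameter space. At horizon $h$ the bias can accumulate over $h$ periods while the standard error grows like $\sqrt h$. This leads to (1).

**The Cost of Included Lags.** Now let $y_t$ be i.i.d., with sample autocorrelations $\hat\gamma_j$. To a first approximation, partialling out $p$ lags changes the estimator by $\sum_{j\le p}\hat\gamma_j\hat\gamma_{j+h}$. The Cauchy–Schwarz inequality bounds this sum by $O_p(p/T)$. That bound is negligible only if $p\ll\sqrt T$, which would leave no usable lag length.

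However, the two autocorrelations in each product have different lags, and the true order is $\sqrt p/T$. We prove that this cancellation persists at every order of the expansion of the least squares estimator. We then transfer it to persistent data by showing that $p$ lags of $y_t$ span nearly the same space as $p$ lags of $u_t$, apart from a few directions.

## 3. Comparison With Other Uniformity Results

**Finite-Order Autoregressions.** MOPM require the lag polynomial to factor into a uniformly stable term and $I-\operatorname{diag}(\rho_1,\dots,\rho_n)L$. They also assume that the scaled regressor moment matrix is uniformly nonsingular (their Assumption 3, as revised in the corrigendum). We prove the required nonsingularity in a larger model and retain their full range of horizons.

**Infinite-Order Autoregressions.** Xu (2026) allows general martingale difference shocks and proves efficiency results, neither of which we attempt. His theory approximates short-memory autoregressive dynamics by a growing number of lags. In the over-differenced example above, the autoregressive coefficients do not decay at all. Proposition 2 shows that no lag length of order $\sqrt T$ or smaller is adequate for our parameter space.

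**Local Misspecification.** Montiel Olea et al. (2024) consider a stationary VAR with a moving average term of size $T^{-\zeta}$, $\zeta>1/4$, at fixed horizons. Guo et al. (2026) allow unit roots and obtain smaller exponents by adding lags. In both papers the moving average term vanishes as the sample grows. Here it may be fixed and may have a unit root. Our target is the reduced-form response, as in MOPM, whereas Montiel Olea et al. also treat structural responses.

## 4. General Theory for Fractional VARMA Models

### 4.1 Model and Inference Procedure

The data is $n$-dimensional, with $n$ fixed, and

$$y_t=\sum_{j=0}^{t-1}\Psi_ju_{t-j},\quad t=1,\dots,T,\qquad \Psi_0=I_n.$$

As in MOPM, pre-sample values are zero. Write $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$, and let $\beta_j'$ be the first row of $\Psi_j$. The target is $\nu'\beta_h$ for a fixed vector $\nu\ne0$.

**Local Projection.** Regress $y_{1,t+h}$ on $y_t,\dots,y_{t-p}$ over $t=t_0,\dots,T-h$. The first date may be $t_0=1$, as in MOPM, or $t_0=p+1$. Let $N$ be the number of observations, $\hat\beta_h$ the coefficient on $y_t$, and $\hat\xi_t$ the residual. Let $\hat u_t$ be the residual from regressing $y_t$ on its $p$ lags over the same dates, and set $\hat\Sigma=N^{-1}\sum_t\hat u_t\hat u_t'$. The Eicker–Huber–White standard error and the t-statistic are

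$$\hat s=\frac1N\Big\{\sum_t\hat\xi_t^2(\nu'\hat\Sigma^{-1}\hat u_t)^2\Big\}^{1/2},\qquad \hat\tau=\frac{\nu'(\hat\beta_h-\beta_h)}{\hat s}.$$

Set $\hat\tau=0$ when it is undefined.

**Parameter Space.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a series $f(z)=\sum_j f_jz^j$, put $\|f\|^2=\sum_j\|f_j\|^2$ and $\|f\|_1=\sum_j\|f_j\|$.

**Definition 1.** For an integer $K\ge2n$, let $\mathcal P(K)$ consist of all $\Psi(z)=\Theta(z)D(z)B(z)$ with $\Psi(0)=I_n$, where the three factors have real coefficients and satisfy the following conditions.

1. $\Theta$ is an $n\times n$ polynomial of degree at most $K$, and $\det\Theta(z)\ne0$ for $|z|<1$.
2. $D$ is diagonal. Each diagonal entry has the form $\prod_{k=1}^K(1-\rho_kz)^{d_k}$, with complex $|\rho_k|\le1$, real $d_k$, and $\sum_k|d_k|\le K$. These parameters may differ across entries.
3. $B$ and its power series inverse $\tilde B$ satisfy $\sum_{j\ge0}(1+j)^{1+1/K}(\|B_j\|^2+\|\tilde B_j\|^2)\le K$.

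Consider a VARMA model $A(L)y_t=M(L)u_t$ in which neither determinant vanishes for $|z|<1$. It belongs to $\mathcal P(K)$, with $K$ depending only on $n$ and the orders: take $\Theta=\operatorname{adj}(A)M$, $D=I_n/\det A$, and $B=I_n$. The roots need not be separated and the coefficients need not be bounded. Non-integer exponents give ordinary, seasonal, and cyclical long memory. A non-diagonal $\Theta$ allows fractional cointegration.

Two features of the process enter the results. The first is the error of the best VAR($p$) approximation,

$$\epsilon_p=\inf\{\|A\Psi-I_n\|: A\text{ a real matrix polynomial},\ \deg A\le p,\ A(0)=I_n\}.$$

For innovations with identity variance, $\epsilon_p^2$ is the limiting excess one-step mean squared forecast error. The second feature is

$$g=\frac1\sigma\sum_{j=0}^{h-1}\|\beta_j\|,\qquad\text{where }\sigma^2=\sum_{j=0}^{h-1}\|\beta_j\|^2.$$

We always have $1\le g^2\le h$, and $g$ is bounded when the responses are uniformly summable.

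### 4.2 Assumptions

The distribution of $\{u_t\}_{t\in\mathbb Z}$ is fixed. The first two assumptions are MOPM's.

**Assumption 1.** The innovations are strictly stationary, and $E(u_t\mid u_s,\ s\ne t)=0$.

**Assumption 2.** $E\|u_t\|^8<\infty$, and $E(u_tu_t'\mid u_s,\ s<t)\succeq\delta I_n$ for some $\delta>0$. The joint cumulants of $\{u_t\otimes u_t\}$ of order at most four are absolutely summable.

The third is used only when the lag length grows.

**Assumption 3.** All moments of $u_t$ exist. For every $m\ge2$ and all $i_1,\dots,i_m$,

$$\sum_{t_2,\dots,t_m}|\operatorname{cum}(u_{i_1,0},u_{i_2,t_2},\dots,u_{i_m,t_m})|<\infty.$$

Assumption 3 is the usual condition in Brillinger (2001). It holds for i.i.d. innovations with all moments. It continues to hold if they are multiplied by an independent stationary volatility process that is bounded and geometrically strong mixing.

### 4.3 Main Result

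Fix $K$ and $a,\eta\in(0,1)$. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose either that $\bar p_T$ is bounded, or that $\bar p_T\le T^\eta$ and Assumption 3 holds. Let $\mathcal D_T$ be any set of triples $(\Psi,p,h)$ with $\Psi\in\mathcal P(K)$, $1\le p\le\bar p_T$, and $1\le h\le(1-a)T$, such that*

$$\sup_{\mathcal D_T}\Big(\frac{g^2}{T}+h\epsilon_p^2+Tg^2\epsilon_p^4\Big)\to0. \tag{2}$$

*Then*

$$\sup_{\mathcal D_T}\ \sup_{x\in\mathbb R}\ |P_\Psi(\hat\tau\le x)-\Phi(x)|\to0.$$

The next result identifies the lag lengths that work for the whole parameter space.

**Proposition 2.** *Let Assumptions 1–3 hold. Let $p=p_T\to\infty$, $p_T\le T^\eta$, and $1\le\bar h_T\le(1-a)T$.*

*(i) If $p_T^2/(T\bar h_T)\to\infty$, then*

$$\sup_{\Psi\in\mathcal P(K)}\ \sup_{1\le h\le\bar h_T}\ \sup_{x\in\mathbb R}\ |P_\Psi(\hat\tau\le x)-\Phi(x)|\to0. \tag{3}$$

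*(ii) Let $n=1$. Then (3) holds only if $p_T^2/(T\bar h_T)\to\infty$. If this ratio tends to zero, then for every critical value $x>0$,*

$$\inf_{\Psi\in\mathcal P(K)}\ \inf_{1\le h\le\bar h_T}P_\Psi(|\hat\tau|\le x)\to0.$$

*Proof.* See Appendix A.

**Remarks.**

1. MOPM's parameter space lies in some $\mathcal P(K)$, with $\Theta=I_n$ and $D=\operatorname{diag}\{(1-\rho_iz)^{-1}\}$. It has $\epsilon_p=0$, so (2) reduces to $g^2/T\to0$. This holds for $h=o(T)$, and for $h\le(1-a)T$ in their stationary region. Both parts of their proposition follow. The same reasoning applies to every non-explosive VAR and, under Assumption 3, to every lag length between the true order and $T^\eta$.

2. When $h=o(T)$, a sufficient condition for (2) is $\epsilon_p=o((Th)^{-1/4})$. At fixed horizons this matches the exponent $1/4$ of Montiel Olea et al. (2024). Processes that are easy to approximate need far fewer lags than (1) prescribes.

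3. The proof shows that $N\hat s^2/E[\xi_t^2(\nu'\Sigma^{-1}u_t)^2]\to_p1$, where $\Sigma=E(u_tu_t')$ and $\xi_t=\sum_{j=1}^h\beta_{h-j}'u_{t+j}$. The denominator does not involve $p$. Within the range allowed by Proposition 1, extra lags do not lengthen the interval to first order.

## 5. Conclusion and Directions for Future Research

The conventional LP confidence interval remains uniformly valid under long memory and moving average unit roots. The lag length needed for this guarantee increases with the horizon and must dominate $\sqrt{Th}$.

**Recommendations for Applied Practice.** The results favor generous lag lengths when over-differencing or long memory is a concern. Condition (1) is an asymptotic worst-case rate. It does not supply a finite-sample rule.

**Directions for Future Research.** We have not shown that the upper limit $T^\eta$ is necessary, or sought minimal moment conditions for growing $p$. The theory does not cover data-dependent lag lengths or deterministic regressors. Like MOPM's theorem, it excludes horizons proportional to $T$ when the outcome has an autoregressive unit root.

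## Appendix A. Proofs of Propositions 1 and 2

**Notation.** It suffices to prove convergence along an arbitrary sequence $(\Psi,p,h)\in\mathcal D_T$. We suppress the index $T$ and write $\epsilon=\epsilon_p$. Constants $C$ do not depend on $T$, $\Psi$, $p$, or $h$. We write $X\prec b_T$ if $X=O_p(T^\gamma b_T)$ for every $\gamma>0$.

We may assume $\Sigma=I_n$. To see this, premultiply $y_t$ and $u_t$ by the inverse of the lower triangular Cholesky factor of $\Sigma$. This rescales $y_{1,t}$ and leaves $\hat\tau$ unchanged after a fixed change of $\nu$. It changes $g$ and $\epsilon$ by bounded factors, and Definition 1 holds with a larger $K$.

A *filter* is a vector $f=(f_{-h}',\dots,f_T')'$ with $f_j\in\mathbb R^n$. We identify it with the row series $\sum_jf_j'z^j$. A longer series defines a filter by truncation after lag $T$. The filter generates the time series

$$f[t]=\sum_{j<t}f_j'u_{t-j}=f'\mathbf u_t,$$

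where $\mathbf u_t$ stacks the vectors $u_{t-j}1\{j<t\}$. Define

$$G=\frac1N\sum_t\mathbf u_t\mathbf u_t',\qquad\Omega=EG,\qquad\Delta=G-\Omega,\qquad\langle f,\tilde f\rangle_N=f'G\tilde f,$$

with associated seminorm $\|\cdot\|_N$. The matrix $\Omega$ is diagonal, and its entries at lag $j$ lie in $[0,1]$ and are at least $1-\max(j,0)/N$. For large $T$ we have $N\ge aT/2$.

Let $e_i$ be the filter of $u_{i,t}$, and $c$ the filter of $\xi_t/\sigma$. Thus $c$ is supported on negative lags, $\|c\|=1$, and $\|c\|_1=g$. We use three spaces of filters, all supported on positive lags:

- $V_0$ consists of the filters supported on lags $1,\dots,p$.
- $V$ consists of the filters $b\Psi$, where $b$ is a real row polynomial with $b(0)=0$ and $\deg b\le p$. This is the span of the controls.
- $\mathcal W\supset V$ consists of the filters $bDB$ with $b(0)=0$ and $\deg b\le q:=p+K$.

Both $V_0$ and $V$ have dimension $np$. Their Euclidean projections are $\Pi_0$ and $\Pi$. Let $r_i$ and $r_0$ be the images under $I-\Pi$ of the filters of

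$$y_{i,t}-u_{i,t}\qquad\text{and}\qquad(y_{1,t+h}-\beta_h'y_t-\xi_t)/\sigma,$$

respectively. These are also supported on positive lags.

Put $\bar\ell=\lceil T^{(1+\eta)/2}\rceil$, and let $J$ be the coordinate projection on lags $1,\dots,2\bar\ell$. When $\bar p_T$ is bounded, set $V_1=\{0\}$. Otherwise let $V_1\subset V$ be the subspace in Lemma A.2. Let $\Pi_1$ be its Euclidean projection. Let $w_1,\dots,w_k$ be an orthonormal basis of its orthogonal complement in $V$. In both cases $k$ is bounded.

Hats denote projections with respect to $\langle\cdot,\cdot\rangle_N$. Set $\hat M=I-\hat\Pi$, $\hat M_1=I-\hat\Pi_1$, and $\langle f,\tilde f\rangle_1=\langle\hat M_1f,\tilde f\rangle_N$. The inverses involved exist with probability approaching one, as shown below.

**Proof of Proposition 1.** The lemmas are stated at the end of this appendix. Until the final sentence we use only $g^2/T+h\epsilon^2\to0$. Together with Lemma A.1, this gives

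$$g\epsilon\to0,\qquad p\epsilon^2=O(1),\qquad\|r_i\|\le\epsilon\ \ (i\ge1),\qquad\|r_0\|\le2g\epsilon. \tag{4}$$

*Step 1: Partialling out $V_1$.* Let $f,\tilde f$ be deterministic unit filters on positive lags that are orthogonal to $V_1$. Since $\Omega$ is diagonal, $\langle e_i,f\rangle_N=e_i'\Delta f$ and $\langle c,f\rangle_N=c'\Delta f$. Lemmas A.3 and A.6 give

$$\begin{aligned}
\langle f,\tilde f\rangle_1&=\langle f,\tilde f\rangle_N+o_p(1)=O_p(1),&\quad \sqrt T\langle e_i,f\rangle_1&=O_p(1),\\
\langle e_i,c\rangle_1&=\langle e_i,c\rangle_N+o_p(T^{-1/2}),&\quad \sqrt T\langle c,f\rangle_1&=O_p(g)+o_p(\sqrt p).
\end{aligned}\tag{5}$$

When $\bar p_T$ is bounded, $\hat\Pi_1=0$, and Lemma A.6 is not needed here or below.

*Step 2: The numerator.* Let $S=(\langle w_j,w_l\rangle_1)_{j,l\le k}$. By (5) and Lemma A.5, $S^{-1}=O_p(1)$. Write $\langle w,f\rangle_1$ for the vector with entries $\langle w_j,f\rangle_1$. Partitioned regression gives

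$$\langle\hat Mf,\tilde f\rangle_N=\langle f,\tilde f\rangle_1-\langle w,f\rangle_1'S^{-1}\langle w,\tilde f\rangle_1.$$

Applying (4) and (5), we obtain

$$\begin{aligned}
\sqrt T\langle\hat Me_i,c\rangle_N&=\sqrt T\langle e_i,c\rangle_N+o_p(1)+O_p\big((g+\sqrt p)/\sqrt T\big),\\
\sqrt T\langle\hat Me_i,r_0\rangle_N&=O_p(g\epsilon),\\
\sqrt T\langle\hat Mr_i,c\rangle_N&=O_p(g\epsilon)+o_p(\sqrt p\,\epsilon).
\end{aligned}$$

All the error terms are $o_p(1)$. Let $\hat R$ have entries $\langle\hat Mr_i,r_0\rangle_N$, $i=1,\dots,n$, so that $\hat R=O_p(g\epsilon^2)$. By the Frisch–Waugh theorem, the $i$th entry of $\hat\Sigma(\hat\beta_h-\beta_h)/\sigma$ is $\langle\hat M(e_i+r_i),c+r_0\rangle_N$. Hence

$$\hat\Sigma\,\frac{\hat\beta_h-\beta_h}{\sigma}=\frac1N\sum_tc[t]u_t+\hat R+o_p(T^{-1/2}). \tag{6}$$

*Step 3: The standard error.* Let $F$ be the span of $c$ and all the $e_i$, $r_i$, and $w_j$, including $r_0$. This space is deterministic, orthogonal to $V_1$, and of bounded dimension. Bounds for deterministic unit filters therefore extend to its random elements, by expansion in an orthonormal basis.

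The residual $\hat u_{i,t}$ has filter $\hat M_1\tilde e_i$, where

$$\tilde e_i=e_i+r_i-(w_1,\dots,w_k)S^{-1}\langle w,e_i+r_i\rangle_1\in F.$$

By (5), $\|\tilde e_i-e_i\|=O_p(T^{-1/2}+\epsilon)$. Lemmas A.3 and A.6(i) then give $\hat\Sigma\to_pI_n$. By (6) and Lemma A.4, $(\hat\beta_h-\beta_h)/\sigma\to_p0$. Consequently $\hat\xi_t/\sigma$ has filter $\hat M_1\tilde c$, where

$$\tilde c=c+r_0-(w_1,\dots,w_k)S^{-1}\langle w,c+r_0\rangle_1-\sum_i\tilde e_i(\hat\beta_h-\beta_h)_i/\sigma$$

belongs to $F$ and satisfies $\|\tilde c-c\|\to_p0$. Now decompose

$$\hat\xi_t\hat u_{i,t}/\sigma=\tilde c[t]\,\tilde e_i[t]-\tilde c[t]\,(\hat\Pi_1\tilde e_i)[t]-(\hat\Pi_1\tilde c)[t]\,\hat u_{i,t}.$$

The first term differs from $c[t]u_{i,t}$ by $o_p(1)$ in sample root mean square. This follows from Cauchy–Schwarz and the fourth moment bound in Lemma A.3.

The other two terms vanish if $\bar p_T$ is bounded. Otherwise, Lemma A.6(i)–(ii) and (4) give

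$$\max_t|(\hat\Pi_1\tilde e_i)[t]|\prec T^{-\kappa}\{1+\sqrt p\,(T^{-1/2}+\epsilon)\}=O(T^{-\kappa}).$$

With Lemma A.3(i), this also gives $\max_t|\hat u_{i,t}|\prec1$. Since $\|\tilde c\|_N=O_p(1)$ and $\|\hat\Pi_1\tilde c\|_N\prec T^{-\kappa}$, both terms are $o_p(1)$ in sample root mean square. Lemma A.4 now yields $\sqrt N\hat s/\sigma=v+o_p(1)$.

Combining this with (6) and Lemma A.4,

$$\hat\tau=Z_T+\frac{\sqrt N\,\nu'\hat\Sigma^{-1}\hat R}{v+o_p(1)},\qquad Z_T\to_dN(0,1). \tag{7}$$

The last term is $O_p(\sqrt Tg\epsilon^2)$, which vanishes under (2). ∎

**Proof of Proposition 2.** *(i)* By Lemma A.1(i) and $g^2\le h$, the expression in (2) is at most $C(h/T+h/p+Th/p^2)$. This is $O(T\bar h_T/p^2)$ because $p\le T$.

*(ii)* Take $\nu=1$ without loss of generality, and choose

$$\Psi(z)=\frac{1-\theta z}{(1-z)^2},\qquad\theta=1-\frac1p,\qquad h=\min\{\bar h_T,\lceil p^{3/2}T^{-1/2}\rceil\}.$$

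Then $h/p\to0$, so $g^2/T+h\epsilon^2\to0$ and (7) applies. Moreover,

$$Th/p^2\ge\min\{T\bar h_T/p^2,\ \sqrt{T/p}\}. \tag{8}$$

Here $\beta_j=1+j/p$, so $\sigma^2\le4h$ for large $T$. Iterating the model gives

$$y_{t+h}-\beta_hy_t-\xi_t=\theta h(y_t-u_t)-hy_{t-1}.$$

Therefore $r_0=(\theta h/\sigma)r_1$ and $\hat R=(\theta h/\sigma)\|\hat Mr_1\|_N^2$.

We next bound $\|r_1\|$ from below. Up to order $T$, the series $x(z)=(1+r_1(z))/(1-\theta z)$ agrees with $A(z)/(1-z)^2$ for some polynomial $A$ of degree at most $p$. Its coefficients are therefore affine in $j$ for $p\le j\le T$. In particular, $x_p-2x_{2p}+x_{3p}=0$. Since $|x_j-\theta^j|\le\sqrt j\,\|r_1\|$,

$$\theta^p(1-\theta^p)^2\le4\sqrt{3p}\,\|r_1\|.$$

As $\theta^p\to e^{-1}$, we get $\|r_1\|^2\ge1/(Cp)$.

The filters $w_1,\dots,w_k,r_1/\|r_1\|$ are orthonormal. They belong to $\mathcal W$, taking $D=(1-z)^{-2}$ and $B=1$. By (5) and Lemma A.5, their Gram matrix under $\langle\cdot,\cdot\rangle_1$ has an $O_p(1)$ inverse. The last diagonal entry of that inverse is $\|r_1\|^2/\|\hat Mr_1\|_N^2$. Thus, with probability approaching one, the last term of (7) is at least $X_T\sqrt{Th}/p$, where $X_T>0$ and $1/X_T=O_p(1)$.

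If $p^2/(T\bar h_T)\to0$, then (8) gives $\hat\tau\to_p\infty$. Suppose instead that this ratio is bounded along a subsequence. Then, for some $b>0$, the event $\{|Z_T|\le1,\ \hat\tau\ge Z_T+b\}$ eventually has probability at least $1/2$ along it. Also $\hat\tau\ge Z_T$ with probability approaching one. Hence $\liminf E\arctan\hat\tau>0$ along the subsequence, which contradicts (3). ∎

**Auxiliary Lemmas.** The following results are proved in Appendix B. Assumptions 1 and 2 are maintained. Deterministic filters and matrices may depend on $T$.

**Lemma A.1** (Approximation). *(i) $\epsilon_j^2\le C/j$ for all $j\ge C$. (ii) If $h\epsilon^2\le1/4$, then $\|r_i\|\le\epsilon$ for $i\ge1$, and $\|r_0\|\le2g\epsilon$.*

**Lemma A.2** (Span of the controls). *There exist a constant $\kappa\in(0,(1-\eta)/4]$ and a deterministic subspace $V_1\subset V$ of codimension at most $C$ such that*

$$\|\Pi_1-\Pi_0\|^2\le C\log T,\qquad\|(I-J)\Pi_1\|\le CT^{-\kappa}.$$

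**Lemma A.3** (Moment bounds). *Let the filter $f$ and the matrix $H$ be deterministic.*

*(i) $(E|f[t]|^m)^{1/m}\le C_m\|f\|$ for $2\le m\le8$. Under Assumption 3 this holds for all $m\ge2$, and $\max_t\|H\mathbf u_t\|\prec\|H\|$.*

*(ii) $E\|H\Delta f\|^2\le C\|H\|^2\|f\|_1^2/T$. If $H$ is a coordinate projection, $\|f\|_1$ may be replaced by $\|f\|$.*

**Lemma A.4** (Scores). *Let $\chi_t=c[t]\,\nu'u_t$ and $v^2=E\chi_t^2$, for any fixed $\nu\ne0$. Then $C^{-1}\le v\le C$. If $g^2/T\to0$, then $N^{-1}\sum_t\chi_t^2-v^2\to_p0$ and $N^{-1/2}\sum_t\chi_t/v\to_dN(0,1)$.*

**Lemma A.5** (Nonsingularity). *For any deterministic orthonormal family of bounded size in $\mathcal W$, the Gram matrix under $\langle\cdot,\cdot\rangle_N$ is invertible with probability approaching one, and its inverse is $O_p(1)$.*

**Lemma A.6** (Many controls). *Let Assumption 3 hold, and let $V_1$ be as in Lemma A.2. Then $G$ is positive definite on $V_1$ with probability approaching one. For deterministic unit filters $f\perp V_1$:*

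*(i) $\|\hat\Pi_1f\|_N\prec T^{-\kappa}$ and $\max_t|(\hat\Pi_1f)[t]|\prec T^{-\kappa}\sqrt p$.*

*(ii) $\max_t|(\hat\Pi_1e_i)[t]|\prec T^{-\kappa}$.*

*(iii) If $f$ vanishes at lag zero, then $\langle\hat\Pi_1e_i,f\rangle_N\prec T^{-1/2-\kappa}$.*

*(iv) $\langle\hat\Pi_1c,f\rangle_N\prec T^{-1/2-\kappa}(g+\sqrt p)$.*

## Appendix B. Additional Proofs

Subscripts such as $f_{\le j}$ select a range of coefficients. We repeatedly use the convolution inequality $\|f\tilde f\|\le\|f\|_1\|\tilde f\|$. Definition 1 implies $\|B\|_1+\|\tilde B\|_1\le C$.

### B.1 Proof of Lemma A.1

*(i)* Fix $d\in[0,1/4]$, and write $(1-z)^{-d}=\sum_i\pi_iz^i$. The coefficients $\pi_i=\prod_{l=1}^i\{1-(1-d)/l\}$ are nonnegative and nonincreasing. They satisfy

$$\pi_j\le j^{d-1},\qquad\sum_{i<j}\pi_i=\prod_{l=1}^{j-1}(1+d/l)\le(ej)^d.$$

Summation by parts gives $|(1-z)\sum_{i\ge j}\pi_iz^i|\le2\pi_j$ for $|z|<1$. Use this bound when $j|1-z|\ge1$, and the bound on the partial sum otherwise. The result is

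$$\Big|(1-z)^d\sum_{i<j}\pi_iz^i-1\Big|\le3\min\{1,(j|1-z|)^{-3/4}\},\qquad|z|\le1.$$

The error is thus bounded. By Parseval's identity, its coefficient norm is at most $Cj^{-1/2}$. Replacing $z$ by $\rho z$ with $|\rho|\le1$ preserves both properties.

The polynomial $\det\Theta(z)/\det\Theta(0)$ is a product of at most $nK$ factors $1-\rho z$ with $|\rho|\le1$. Hence

$$\operatorname{adj}(\Theta)\Psi/\det\Theta(0)=\operatorname{diag}(\phi_1,\dots,\phi_n)B,$$

where each $\phi_i$ is a product of at most $C$ factors $(1-\rho z)^d$ with $d=-1$ or $d\in[0,1/4]$. Factors of the first kind have the exact inverse $1-\rho z$. For the second kind, use the polynomial above.

Multiplying these polynomials and telescoping gives $A_i$ with $A_i(0)=1$, $\deg A_i\le Cj$, and $\|A_i\phi_i-1\|\le Cj^{-1/2}$. Since $\phi_i$ has real coefficients, we may replace the coefficients of $A_i$ by their real parts. Set

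$$A=\tilde B_{\le j}\operatorname{diag}(A_i)\operatorname{adj}(\Theta)/\det\Theta(0).$$

This polynomial has degree at most $Cj$, and

$$A\Psi-I_n=\tilde B_{\le j}\operatorname{diag}(A_i\phi_i-1)B-\tilde B_{>j}B.$$

The right side vanishes at zero and has norm at most $Cj^{-1/2}$. The claim follows because $\epsilon_j$ is nonincreasing.

*(ii)* Choose $A$ with $A\Psi=I_n+R$ and $\|R\|=\epsilon$. The infimum is attained because the square-summable candidates form a finite-dimensional affine space. The rows of $\Psi-I_n-R=(I_n-A)\Psi$ lie in $V$, so $\|r_i\|\le\epsilon$.

Let $\beta(z)$ be the first row of $\Psi(z)$, and put $\omega=[\beta_{<h}(I_n+R)^{-1}]_{\le h}$. Then $\omega=\beta_{<h}-[\omega R]_{\le h}$. Since $\|R_{\le h}\|_1\le\sqrt h\,\epsilon\le1/2$, we have $\|\omega\|_1\le2g\sigma$. Also,

$$\omega A\Psi=\beta_{<h}+[\omega R]_{>h}.$$

Multiply by $\Psi^{-1}$ and compare coefficients through order $h$. This shows that $\omega A=\beta_0'-\beta_h'z^h+z^hb(z)$, with $b(0)=0$ and $\deg b\le p$. Substituting back,

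$$z^{-h}\beta-\beta_h'\Psi-z^{-h}\beta_{<h}=z^{-h}[\omega R]_{>h}-b\Psi.$$

The left side is the filter of $y_{1,t+h}-\beta_h'y_t-\xi_t$, and $b\Psi\in V$. Thus $\sigma\|r_0\|\le\|\omega\|_1\epsilon\le2g\sigma\epsilon$. ∎

### B.2 Proof of Lemma A.2

Let $\phi=\prod_k(1-\rho_kz)^{d_k}$ be a diagonal entry of $D$. Choose $|\zeta_k|=1$ with $\rho_k\zeta_k=|\rho_k|$, and put $\varrho(z)=\min_k|z-\zeta_k|$. In the unit disc, $|z-\zeta_k|\le2|1-\rho_kz|$. Leibniz's rule therefore gives $|\phi^{(i)}|\le C_i|\phi|\varrho^{-i}$.

Suppose a scalar polynomial $b$ of degree at most $q$ vanishes to order $m$ at every $\zeta_k$. In the disc, $|b^{(m)}|\le q^m\|b\|_1$. Taylor's theorem at the nearest $\zeta_k$ gives $|b^{(m-i)}|\le\varrho^iq^m\|b\|_1$ for $0\le i\le m$. Thus $f=b\phi$ satisfies

$$|f^{(m)}|\le C_mq^m\|b\|_1|\phi|.$$

On the circle $|z|=1-1/T$ we have $|\phi|^{\pm1}\le T^K$. Cauchy's estimate yields

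$$|f_j|\le C_m(q/\bar\ell)^mT^K\|b\|_1,\qquad\bar\ell<j\le T.$$

The polynomial $b$ agrees with $f_{\le T}/\phi$ through order $T$. Parseval's identity on the same circle gives $\|b\|_1\le CT^{K+1/2}\|f_{\le T}\|$. Since $q/\bar\ell\le CT^{-(1-\eta)/2}$, we can fix $m$ so large that

$$\|f_{(\bar\ell,T]}\|\le CT^{-1}\|f_{\le T}\|. \tag{9}$$

Each $x\in V$ is the truncation of $bDB$ for a unique row polynomial $b$ of degree at most $q$. Define $V_1$ by imposing the vanishing conditions above on every coordinate of $b$. These are at most $2nKm$ real linear restrictions.

For $x\in V_1$, the series $f=bD$ satisfies (9), and $\|f_{\le T}\|=\|(x\tilde B)_{\le T}\|\le C\|x\|$. Split $(I-J)x$ into the contributions of $f_{\le\bar\ell}B$ and $f_{(\bar\ell,T]}B$. As linear maps of $x$, these have squared Frobenius norms at most

$$C\bar\ell\sum_{j>\bar\ell}\|B_j\|^2\le C\bar\ell^{-1/K}\qquad\text{and}\qquad Cp/T^2.$$

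This proves the second bound.

For the first bound, note that the rows of $z^jA\Psi$ lie in $V$ if $1\le j\le p$ and $\deg A\le p-j$. The squared distances to $V$ of the $n$ coordinate filters at lag $j$ therefore sum to at most $\min(n,\epsilon_{p-j}^2)$. Since $\dim V=\dim V_0$, Lemma A.1(i) gives

$$\|\Pi-\Pi_0\|^2=2\|(I-\Pi)\Pi_0\|^2\le2\sum_{j=0}^{p-1}\min(n,\epsilon_j^2)\le C\log T.$$

Finally, $\|\Pi-\Pi_1\|^2\le2nKm$. ∎

### B.3 Proof of Lemma A.3

The moment bound in (i) follows from Burkholder's and Minkowski's inequalities. Applying it to the rows of $H$ gives $(E\|H\mathbf u_t\|^m)^{1/m}\le C_m\|H\|$. A union bound then controls the maximum.

For (ii), let $x$ select variable $i$ at lag $j$. Split $f$ into its parts at lags greater than, less than, and equal to $j$. For each of the first two parts, the products with $u_{i,t-j}$ have mean zero and are serially uncorrelated by Assumption 1. Their variances are at most $C\|f\|^2$. For the third part, use the summable autocovariances of $u_t\otimes u_t$. Hence

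$$E(x'\Delta f)^2\le C\|f\|^2/T.$$

Summing over $x$ proves the statement for coordinate projections. By symmetry of $\Delta$ and Minkowski's inequality, $E(\tilde f'\Delta f)^2\le C\|\tilde f\|^2\|f\|_1^2/T$ for any deterministic $\tilde f$. Sum this over the rows of $H$. ∎

### B.4 Proof of Lemma A.4

We adapt MOPM's argument, including the covariance bound in their corrigendum, to arbitrary weights. Write $c[t]=\sum_{j=1}^hb_j'u_{t+j}$, where $\sum_j\|b_j\|^2=1$ and $\sum_j\|b_j\|=g$. Assumptions 1 and 2 give $v^2\ge\delta\|\nu\|^2$, and Lemma A.3(i) gives $E\chi_t^4\le C$. Decompose

$$\chi_t^2=\sum_j(b_j'u_{t+j})^2(\nu'u_t)^2+2O_t,\qquad O_t=(\nu'u_t)^2\sum_{j<l}(b_j'u_{t+j})(b_l'u_{t+l}).$$

Let $X_t,Y_t$ be coordinates of $u_t\otimes u_t$. The covariance of $X_jY_0$ and $X_{m+j}Y_m$ is a finite sum of products of cumulants. Each product contains a cumulant involving variables from both pairs. That cumulant is absolutely summable over $m$, uniformly in $j$, and the other factors are bounded. The sample mean of the $j$th squared term thus has standard deviation at most $C\|b_j\|^2/\sqrt N$. These bounds sum to $C/\sqrt N$.

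By Assumption 1, a product of innovation coordinates has mean zero if some date occurs exactly once. Hence $EO_t=0$ and, for $m\ge0$,

$$|EO_tO_{t+m}|\le C\Big(\sum_j\|b_j\|\|b_{j+m}\|\Big)^2\le C\sum_j\|b_j\|\|b_{j+m}\|.$$

The sample mean of $O_t$ therefore has variance at most $Cg^2/N$. This proves the law of large numbers.

In reverse time, $\chi_t$ is a martingale difference with respect to the sigma-fields generated by $\{u_s:s\ge t\}$. Also $E\max_t\chi_t^2/N\le CN^{-1/2}$. A martingale difference array whose squares sum to one in probability, and whose largest term vanishes in mean square, has an asymptotically standard normal sum (McLeish, 1974). ∎

### B.5 Proof of Lemma A.5

*Step 1: A growth bound.* We claim that

$$\|f_{\le T}\|\le C(T/\ell)^K\|f_{\le\ell}\|\qquad\text{for }f\in\mathcal W,\ \ 2q\le\ell\le T. \tag{10}$$

Multiplication by $B$ or $\tilde B$ is bounded on each initial segment of coefficients. It therefore suffices to treat a scalar $f=b\phi$, where $\phi$ is a diagonal entry of $D$.

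Fix a smooth function $\psi$, supported in $[-1,1]$ and equal to one on $[0,1/2]$. Write $\psi(x)=\int\hat\psi(\omega)e^{\mathrm i\omega x}d\omega$. For all $j\ge0$ we have $b_j=\psi(j/\ell)[f_{\le\ell}/\phi]_j$. Hence, for $|z|<1$,

$$f(z)=\int\hat\psi(\omega)\,f_{\le\ell}(e^{\mathrm i\omega/\ell}z)\,\frac{\phi(z)}{\phi(e^{\mathrm i\omega/\ell}z)}\,d\omega.$$

On $|z|=1-1/T$, each factor $|1-\rho_kz|$ is at least $1/T$, and the rotation changes it by at most $|\omega|/\ell$. The ratio in the integral thus has modulus at most $(1+T|\omega|/\ell)^K$. Minkowski's inequality, Parseval's identity, and the rapid decay of $\hat\psi$ give (10).

*Step 2: Variation within a block.* The remaining steps combine block small-ball bounds (Simchowitz et al., 2018) with a determinant growth argument in the spirit of Lai and Wei (1982). Let $W$ be the span of the family, and let $k\ge1$ be its dimension. Fix $m$ and put $\ell=\lfloor N/(2m)\rfloor$. Divide the first $2m\ell$ sample dates into $m$ consecutive blocks of length $2\ell$. Let $E_i$ denote expectation given the innovations preceding block $i$.

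For $f\in W$, write the vector of values $f[t]$ in block $i$ as $\mu_i(f)+U_i(f)$. The first term collects the earlier innovations, and the second collects those within the block. Define

$$\mathcal Q(f)=\sum_{j\ge1}(2\ell-j)_+\|f_j\|^2.$$

Then $E_iU_i(f)=0$ and $E_i\|U_i(f)\|^2\ge\delta\mathcal Q(f)$. By (10), for large $T$ and unit $f$,

$$\delta\mathcal Q(f)\ge4N\lambda,\qquad\lambda=C^{-1}m^{-2K-1},$$

where $C$ does not depend on $m$.

Let $Y_i=\sup_{f\in W\setminus\{0\}}\|U_i(f)\|^2/\mathcal Q(f)$. Bound this by the sum over a $\mathcal Q$-orthonormal basis. Lemma A.3(i) then gives $EY_i^2\le C$. For a constant $R\ge1$, call block $i$ *regular* if $E_iY_i^2\le R$. At least half the blocks are regular, except with probability at most $C/R$.

Let the unit filter $f\in W$ be chosen using only innovations preceding a regular block $i$. The variable $X=\|\mu_i(f)+U_i(f)\|^2$ satisfies

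$$E_iX\ge\|\mu_i(f)\|^2+\delta\mathcal Q(f),\qquad E_iX^2\le8\{\|\mu_i(f)\|^4+R\,\mathcal Q(f)^2\}.$$

By the Paley–Zygmund inequality, $X\ge2N\lambda$ with conditional probability at least $\pi_R=\min(1,\delta^2/R)/32$.

*Step 3: Determinant growth.* Let $S_i$ be the contribution of the first $i$ blocks to the Gram matrix. In block $i$, choose $f$ measurably to correspond to a unit eigenvector for the smallest eigenvalue of $S_{i-1}$. Call the block a *success* if $X\ge2N\lambda$.

The number of successes minus the sum of their conditional probabilities has variance at most $m$. There are thus at least $\pi_Rm/4$ successes, except with probability at most $C/R+16/(\pi_R^2m)$.

Suppose $\lambda_{\min}(S_m)\le\lambda$. Then $\lambda_{\min}(S_{i-1})\le\lambda$ for every $i$, so each success at least doubles $\det(\lambda I+S_{i-1})$. Here we use the inequality $\det(H+\tilde H)\ge\det(H)(1+x'\tilde Hx/x'Hx)$, valid for $H$ positive definite and $\tilde H$ positive semidefinite. The number of successes is then at most $k\log_2(1+\operatorname{tr}S_m/\lambda)$.

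We have $\operatorname{tr}S_m\le R$ except with probability at most $k/R$. For large $m$, $k\log_2(1+R/\lambda)<\pi_Rm/4$. Therefore

$$\limsup_TP\{\lambda_{\min}(S_m)\le\lambda\}\le C/R+16/(\pi_R^2m).$$

Choose $R$ large and then $m$ large. The full Gram matrix dominates $S_m$, so the lemma follows. ∎

### B.6 Proof of Lemma A.6

Write $e=e_i$, and let $Q$ be the coordinate projection that deletes lag zero. Let $\Lambda$ equal the inverse of $\Omega$ on $V_0$ and zero elsewhere. For large $T$, it is diagonal with entries in $[0,2]$. We use Lemma B.1, stated and proved below.

*Parts (i) and (iv).* Our choice of $\kappa$ ensures $\sqrt{\bar\ell/T}\le CT^{-\kappa}$. Decompose $\Pi_1=J\Pi_1+(I-J)\Pi_1$. Lemmas A.2 and B.1(i) give

$$\|(I-\Omega)\Pi_1\|_{\rm op}\le CT^{-\kappa},\qquad\|\Pi_1\Delta\Pi_1\|_{\rm op}\prec T^{-\kappa}.$$

Thus the restriction $G_1$ of $\Pi_1G\Pi_1$ to $V_1$ differs from the identity by $o_p(1)$ in operator norm, and $\hat\Pi_1=G_1^{-1}\Pi_1G$. Since $f\perp V_1$, we also have $\|\Pi_1\Omega f\|\le CT^{-\kappa}$. By Lemma A.3(ii), $\|J\Delta f\|=O_p(T^{-\kappa})$ and $\|\Delta f\|=O_p(1)$. Hence

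$$\|\Pi_1Gf\|\le\|\Pi_1\Omega f\|+\|J\Delta f\|+\|\Pi_1(I-J)\|\,\|\Delta f\|=O_p(T^{-\kappa}).$$

It follows that $\|\hat\Pi_1f\|=O_p(T^{-\kappa})$. Together with $\max_t\|\Pi_1\mathbf u_t\|\prec\sqrt p$, this proves (i).

Put $\Gamma=\Pi_1-\Pi_0$, so that $\|\Gamma\|\prec1$. Since $\Pi_1\Omega c=0$, Lemma A.3(ii) gives

$$\|\Pi_1Gc\|\le\|\Pi_0\Delta c\|+\|\Gamma\Delta c\|\prec(\sqrt p+g)/\sqrt T.$$

Part (iv) follows from $\langle\hat\Pi_1c,f\rangle_N=(\Pi_1Gc)'\hat\Pi_1f$.

*Regression on lagged innovations.* By Lemma B.1(i), $\|\Lambda\Delta\Pi_0\|_{\rm op}\prec T^{-\kappa}$. So $\hat b=\hat\Pi_0e$ is well defined with probability approaching one, and its normal equations read $\hat b=\Lambda\Delta e-\Lambda\Delta\hat b$. Iterating a sufficiently large fixed number $M$ of times,

$$\Big\|\hat b+\sum_{m=1}^M(-\Lambda\Delta)^me\Big\|=O_p(T^{-2}).$$

Apply Lemma B.1 to each term, noting that $\Lambda=\Lambda Q$. For every deterministic $H$,

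$$\|H\hat b\|\prec\frac{\|H\|}{\sqrt T},\qquad\|HQ\Delta\hat b\|\prec\frac{\|H\|\sqrt p}{T},\qquad\max_t|\hat b[t]|\prec\sqrt{\frac pT}. \tag{11}$$

*Transfer to $V_1$.* Let $x=\hat\Pi_1e-\hat b$. Since $\Pi_1\hat b=\hat b+\Gamma\hat b$ and $\Pi_0G(e-\hat b)=0$,

$$x=\Gamma\hat b+G_1^{-1}\{\Gamma G(e-\hat b)-\Pi_1G\Gamma\hat b\}.$$

Moreover, $\Gamma G(e-\hat b)=\Gamma\Delta e-\Gamma\Omega\hat b-\Gamma Q\Delta\hat b$. Lemma A.3(ii), (11), and $\|G\|_{\rm op}\prec1$ now give

$$\|x\|\prec T^{-1/2},\qquad\|H\hat\Pi_1e\|\prec\|H\|T^{-1/2}. \tag{12}$$

*Parts (ii) and (iii).* The filter $x$ lies in the deterministic space $V_0+V_1$, whose dimension is at most $2np$. Lemma A.3(i) and (12) give $\max_t|x[t]|\prec\sqrt{p/T}$. Together with (11), this proves (ii).

If $f=Qf$, then

$$f'G\hat\Pi_1e=(\Pi_1\Omega f)'\hat\Pi_1e+f'Q\Delta\hat b+(J\Delta f)'x+(\Delta f)'(I-J)\Pi_1\hat\Pi_1e.$$

Each of the four terms is $\prec T^{-1/2-\kappa}$. For the first, use (12) with $H=(\Pi_1\Omega f)'$. For the second, use (11). For the third, use the bounds on $\|J\Delta f\|$ and $\|x\|$. For the fourth, use (12) with $H=(I-J)\Pi_1$. ∎

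The last lemma contains the cancellation described in Section 2. It uses the moment method of random matrix theory. Its bounds in arbitrary deterministic directions are in the spirit of the isotropic estimates of Bloemendal et al. (2014).

**Lemma B.1.** *Let Assumptions 1–3 hold, and fix $m\ge1$.*

*(i) $\|\Delta\|_{\rm op}\prec1$ and $\|J\Delta J\|_{\rm op}\prec\sqrt{\bar\ell/T}$.*

*(ii) For deterministic $H$, $E\|HQ\Delta(\Lambda\Delta)^{m-1}e\|^2\le C_m\|H\|^2T^{-1}(p/T)^{m-1}$.*

*(iii) $\max_t|\mathbf u_t'(\Lambda\Delta)^me|\prec(p/T)^{m/2}$.*

*Proof.* We first reduce moments to counts. An entry of $\Delta$ at lags $(j,j')$ is $N^{-1}$ times a sum of centered products of two innovation coordinates, dated $t-j$ and $t-j'$. Call such a product an *edge*. Its signed length is the second date minus the first, namely $j-j'$. In part (iii), single innovation coordinates also occur. Call every occurrence of an innovation coordinate a *slot*. All dates lie in $\{1,\dots,T\}$.

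The expectation of a product is the sum, over partitions of its slots, of the products of the joint cumulants of the blocks. Zero means eliminate blocks of size one. By inclusion–exclusion, centering eliminates the partitions in which the two slots of an edge form a block.

Fix a partition and the variable labels; there are boundedly many choices. Designate one slot in each block. Call its date the *position* of the block, and call the other dates relative to it the *offsets*. The cumulants depend only on the offsets and are absolutely summable over them. In a block of size two, only offset zero contributes, because $u_t$ is white noise. It therefore suffices to count the admissible positions, uniformly over the offsets.

View the blocks as vertices of a graph with the given edges, allowing loops. Every connected component without a single coordinate has at least two edges. Suppose each signed length is confined to a prescribed interval of length $O(\ell)$, where $1\le\ell\le2T$. Confining one position to an interval of length $\ell$ then confines all positions in its component to intervals of length $O(\ell)$. There are $O(T/\ell)$ choices for the first interval. Thus, if there are at most $k$ components, and $b$ of the positions determine the others, the count is at most

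$$C(T/\ell)^k\ell^b. \tag{13}$$

*(i)* Expand $E\operatorname{tr}(J\Delta J)^{2m}$, and take $\ell=2\bar\ell$. Once the initial lag is fixed, the dates determine all summation indices. There are $2m$ edges, at most $2m$ blocks, and at most $m$ components. By (13), the expectation is at most

$$C\ell\cdot T^{-2m}(T/\ell)^m\ell^{2m}=C\ell(\ell/T)^m.$$

Markov's inequality with arbitrarily large $m$ proves the second claim. The first follows in the same way with $\ell=2T$.

*(ii)* Put $x=\Delta(\Lambda\Delta)^{m-1}e$. The operator norm of a symmetric matrix is at most its largest absolute row sum. It is therefore enough to show, for each coordinate $\alpha$ with lag $j\ne0$, that

$$\sum_{\alpha'}|Ex_\alpha x_{\alpha'}|\le CT^{-2m}\cdot T^mp^{m-1}. \tag{14}$$

The expansion has two chains of $m$ edges each. Each chain ends at lag zero, so the dates determine all summation indices, including the lag of $\alpha'$. Every edge except the leading edge of the second chain has signed length in a prescribed interval of length $O(p)$. Delete that edge from the graph, keeping all vertices.

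At most $m$ components remain. This is clear if the deletion disconnects nothing. Otherwise both new pieces contain an edge, because every block has at least two slots. The original component then had at least three edges, so the original graph had at most $m-1$ components.

If there are at most $2m-1$ blocks, (13) gives (14). If there are $2m$ blocks, all have size two and all offsets vanish. The signed lengths in the first chain telescope to $j$. Thus a homogeneous linear function of the positions equals $j\ne0$. Either this equation has no solution, or it determines one position from the others. Again (13) applies with $b=2m-1$, which proves (14).

*(iii)* Fix $t$ and expand the moment of order $2k$. There are $2k$ chains. Each has $m$ edges and one single coordinate, dated in $[t-p,t-1]$. The dates again determine the summation indices. Components containing a single coordinate are already confined to intervals of length $O(p)$, so they contribute no factor $T/p$ in (13). There are at most $km$ other components.

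In each chain, the date of the single coordinate plus the sum of the signed lengths equals $t$. This is an affine equation in the positions. Its coefficients sum to one, so at least one is nonzero.

Choose a chain and a block with a nonzero coefficient in its equation. Discard every chain that has a slot in that block, and repeat until no chains remain. Each chosen equation omits all previously chosen blocks. The chosen equations are therefore triangular, and they determine the chosen positions from the others.

The chosen blocks contain at least $2k$ of the $2k(2m+1)$ slots, since every chain was discarded. At most $2km$ blocks remain. By (13),

$$E|\mathbf u_t'(\Lambda\Delta)^me|^{2k}\le CT^{-2km}(T/p)^{km}p^{2km}=C(p/T)^{km}.$$

A union bound over $t$, with $k$ arbitrarily large, completes the proof. ∎

## References

Baillie, R. T. and G. Kapetanios (2013): "Estimation and Inference for Impulse Response Functions from Univariate Strongly Persistent Processes," *Econometrics Journal*, 16, 373–399.

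Berk, K. N. (1974): "Consistent Autoregressive Spectral Estimates," *Annals of Statistics*, 2, 489–502.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014): "Isotropic Local Laws for Sample Covariance and Generalized Wigner Matrices," *Electronic Journal of Probability*, 19, no. 33.

Brillinger, D. R. (2001): *Time Series: Data Analysis and Theory*, SIAM.

Dufour, J.-M. and E. Wang (2024): "Simple Robust Two-Stage Estimation and Inference for Generalized Impulse Responses and Multi-Horizon Causality," arXiv:2409.10820.

Guo, J., E. Wang, and K.-L. Xu (2026): "Intentionally Overidentifying Local Projections," arXiv:2610.13269.

Holberg, C. and S. Ditlevsen (2023): "Uniform Inference for Cointegrated Vector Autoregressive Processes," arXiv:2306.03632.

Jordà, Ò. (2005): "Estimation and Inference of Impulse Responses by Local Projections," *American Economic Review*, 95, 161–182.

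Lai, T. L. and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

Lewis, R. and G. C. Reinsel (1985): "Prediction of Multivariate Time Series by Autoregressive Model Fitting," *Journal of Multivariate Analysis*, 16, 393–411.

McLeish, D. L. (1974): "Dependent Central Limit Theorems and Invariance Principles," *Annals of Probability*, 2, 620–628.

Mikusheva, A. and M. Sølvsten (2025): "Linear Regression with Weak Exogeneity," *Quantitative Economics*, 16, 367–403.

Montiel Olea, J. L. and M. Plagborg-Møller (2021): "Local Projection Inference Is Simpler and More Robust Than You Think," *Econometrica*, 89, 1789–1823. Supplement and corrigendum in arXiv:2007.13888.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian, and C. K. Wolf (2024): "Double Robustness of Local Projections and Some Unpleasant VARithmetic," arXiv:2405.09509.

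Poskitt, D. S. (2007): "Autoregressive Approximation in Nonstandard Situations: The Fractionally Integrated and Non-Invertible Cases," *Annals of the Institute of Statistical Mathematics*, 59, 697–725.

Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018): "Learning Without Mixing: Towards a Sharp Analysis of Linear System Identification," *Conference on Learning Theory*, 439–473.

Velez, A. (2025): "The Local Projection Residual Bootstrap for AR(1) Models," arXiv:2309.01889.

Xu, K.-L. (2026): "Local Projection Based Inference under General Conditions," *Review of Economic Studies*, accepted manuscript.
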